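# THE DAMPED SINKHORN-KNOPP ALGORITHM: SHARP RATES OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a graph with $n\times n$ connectivity matrix $G$ can be ranked by scaling $G+\gamma ee^T$ to doubly stochastic form. Knight proposed this method and conjectured that $\gamma$ controls the Sinkhorn-Knopp algorithm much as the damping factor controls PageRank. We prove that for every nonzero nonnegative $G$ the asymptotic rate of convergence is at most $(1+n\gamma/\|G\|_2)^{-2}$, and that this bound is attained. If the damping is weighted by the degrees, one obtains a rate that is independent of the graph. For uniform damping of zero-one matrices with at most $m$ ones, $2n\le m\le n^2/2$, we find the worst spectral gap up to constant factors. It has order $n^{-1/4}$ when $m/n$ and $n\gamma$ are fixed.

We also show that, from the usual starting vector, the mean error in the column sums after $k$ steps is $O(L^2/k^3)$, where $L=1+d/(n\gamma)$ and $d$ is the mean row sum of $G$. The implied constant is absolute, and there are graphs on which this order is attained.

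**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, PageRank, damping, spectral gap, operator scaling.

**AMS subject classifications.** 15B51, 15A42, 65F35, 05C50.

## 1. Introduction.

The cost of PageRank can be predicted without looking at the graph. If a stochastic matrix is mixed with the uniform one in the proportions $\alpha$ and $1-\alpha$, then its second eigenvalue has modulus at most $\alpha$ [11].

Knight [15] proposed a ranking based on balancing. One adds a constant $\gamma$ to each entry of the connectivity matrix $G$, applies the Sinkhorn-Knopp (SK) algorithm, and reads authority and hub scores from the two scaling vectors. He showed that the asymptotic rate is $\sigma_2^2$, where $\sigma_2$ is the second singular value of the balanced matrix. Since that matrix depends nonlinearly on $G$ and $\gamma$, the effect of the damping was left open. On the strength of experiments he conjectured a bound $1/p(n,\gamma)$ for a polynomial $p$ of low degree, and he proved it with $p=(1+n\gamma)^2$ when $G$ is already doubly stochastic. He also argued that a constant value of $n\gamma$ gives a cost comparable to that of PageRank.

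We settle these questions as follows.

- The bound $(1+n\gamma)^{-2}$ holds for every nonnegative $G$ with $\|G\|_2\le1$ (Theorem 4.1). After normalising by the degrees, we get $\sigma_2\le\alpha$ on every graph (Corollary 4.2).
- Without normalisation no such bound is possible. For fixed $n\gamma$ and a fixed bound, at least 2, on the mean degree, the worst value of $1/(1-\sigma_2)$ has order $n^{1/4}$ (Theorem 6.2). Slow convergence then requires a dense subgraph; nodes of large degree are not enough to cause it (Theorem 4.3).
- In spite of this, the number of steps needed to reach a given *mean* error is bounded in terms of that error and the ratio of the mean degree to $n\gamma$. The mean square error in the logarithms of the scores is $O(k^{-2})$ and the mean error in the column sums is $O(k^{-3})$, uniformly in $n$ (Theorems 5.4 and 5.5). Both exponents are optimal (Theorem 6.3).

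In §2 we fix notation and discuss earlier work. All our upper bounds use an inequality proved in §3. We treat the linear rate in §4 and the uniform algebraic rate in §5. The matching examples are in §6, and §7 covers prescribed marginals and completely positive maps.

## 2. The damped algorithm.

Throughout, $n\ge2$, $G\in\mathbb R^{n\times n}$ is nonnegative and nonzero, $e$ is the vector of ones, $\gamma>0$ and $A=G+\gamma ee^T$. We put

$$g=n\gamma,\qquad d=\frac{e^TGe}{n},\qquad \rho=\|G\|_2,\qquad L=1+\frac dg .$$

Note that $d\le\rho$. Products, quotients and functions of vectors are taken componentwise, and $\mathcal D(x)=\operatorname{diag}(x)$. For a vector $f$, a matrix $M$ and an array $\varphi$ we write

$$\langle f\rangle=\frac1n\sum_i f_i,\qquad \|f\|=\langle f^2\rangle^{1/2},\qquad \operatorname{Var}f=\langle f^2\rangle-\langle f\rangle^2,\qquad M[\varphi_{ij}]=\frac1n\sum_{i,j}M_{ij}\varphi_{ij}.$$

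The letter $C$ denotes a positive absolute constant whose value may change.

Since $A>0$, there are positive vectors $r$ and $c$ such that $P=\mathcal D(r)A\mathcal D(c)$ is doubly stochastic [21]. They are unique once we require $\langle r\rangle=\langle c\rangle$, as we shall. The SK algorithm is

$$r^{(0)}=e,\qquad c^{(k+1)}=1/(A^Tr^{(k)}),\qquad r^{(k+1)}=1/(Ac^{(k+1)}). \tag{2.1}$$

After $k\ge1$ steps the row sums are exact. The error in the column sums, used as the stopping criterion in [15], is

$$err_k=\|c^{(k)}/c^{(k+1)}-e\|_1 .$$

**THEOREM 2.1** (Knight [15]). *The iterates (2.1) converge linearly to multiples of $r$ and $c$, with asymptotic rate at most $\sigma_2^2$, where $\sigma_2$ is the second singular value of $P$.*

The classical a priori estimate is that of Franklin and Lorenz [8]. For a zero-one matrix $G$ it gives the rate $(1+2\gamma)^{-2}$, so for fixed $g$ it allows a number of steps proportional to $n$. Bounds with only logarithmic dependence on $1/\gamma$ give an error of order $k^{-1/2}$ [2] or $k^{-1}$ [7]; see also [9, 17]. Without damping, the order $k^{-1}$ is sharp [22].

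Global linear bounds have been given by Qu, Galichon, Gao and Ugander [20] and by He [14]. They involve the size of the unknown scaling, and the bound in [14] involves $\sigma_2$ itself. Fast convergence is known from conditions on the input when it is sufficiently dense [12, 13], or when its spectral gap outweighs its imbalance [14, 16]. A sparse graph with $\gamma$ of order $1/n$ need not satisfy these conditions uniformly in $n$. The damped iteration has been studied numerically in [4, 5].

It is convenient to count half steps and to work with relative errors. Let $y_{2k}=r^{(k)}/r$ and $y_{2k-1}=c^{(k)}/c$. Let $Q_t=P$ for even $t$ and $Q_t=P^T$ for odd $t$. Then (2.1) becomes $y_t=1/(Q_ty_{t-1})$. Up to transposition, the scaled matrix after $t\ge1$ half steps is the row stochastic matrix

$$R_t=\mathcal D(y_t)Q_t\mathcal D(y_{t-1}),\qquad\text{with column sums}\qquad w_t=R_t^Te=y_{t-1}/y_{t+1}.$$

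We measure its error by

$$\Delta_t=-\langle\log y_t\rangle-\langle\log y_{t-1}\rangle,\qquad E_t=\langle|w_t-1|\rangle,\qquad \eta_t=\|\sqrt{w_t}-1\|.$$

Thus $\Delta_t$ is the relative entropy of $Q_t/n$ with respect to $R_t/n$, and $err_k=nE_{2k}$. The following facts are standard; compare [2, 9, 14, 17].

**LEMMA 2.2.** *Let $V(y)=\langle y\rangle\langle1/y\rangle$.*

1. *For $t\ge1$, $V(y_t)\le V(y_{t-1})$ and $E_t^2/2\le\Delta_t\le\log V(y_{t-1})$.*
2. *For $t\ge2$, $E_t\le E_{t-1}$, $\eta_t\le\eta_{t-1}$ and $\eta_t^2\le\langle w_t\log w_t\rangle\le\Delta_{t-1}-\Delta_t$.*

*Proof.* We have $\langle1/y_t\rangle=\langle y_{t-1}\rangle$, and Jensen's inequality gives $\langle y_t\rangle\le\langle1/y_{t-1}\rangle$. It also gives $\Delta_t\le\log\langle1/y_t\rangle+\log\langle1/y_{t-1}\rangle=\log V(y_{t-1})$. The lower bound on $\Delta_t$ follows from Pinsker's inequality.

For the second part, $R_t^T$ maps the pair $(e,w_{t-1})$ to $(w_t,e)$. A stochastic map does not increase total variation distance, Hellinger distance or relative entropy. This gives the monotonicity, and

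$$\langle w_t\log w_t\rangle\le-\langle\log w_{t-1}\rangle=\Delta_{t-1}-\Delta_t .$$

Finally, relative entropy dominates squared Hellinger distance. □

## 3. Splitting the balanced matrix.

Let $F=\mathcal D(r)G\mathcal D(c)$ and $s=g\langle r\rangle=g\langle c\rangle$. Then

$$P=F+\gamma rc^T,\qquad Fe=e-sr,\qquad F^Te=e-sc. \tag{3.1}$$

In particular, the entries of $r$ and $c$ are at most $1/s$. The rank one term carries a proportion $\tau=s\langle r\rangle=s^2/g$ of the total weight.

For fixed $s$, the last two equations in (3.1) are an instance of the quadratic vector equation of random matrix theory. There $F$ is known as the saturated self-energy operator, and its norm governs stability [1].

In PageRank every node jumps to a random destination with probability $1-\alpha$. Here the corresponding probability is $sr_i$, which can be arbitrarily small, so we cannot argue one row at a time. We use the following averaged statement instead.

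**LEMMA 3.1.** *For a nonnegative array $\varphi$ and nonnegative vectors $f$ and $h$,*

$$F\big[(\varphi_{ij}f_ih_j)^{1/3}\big]^3\le G[\varphi_{ij}]\,F[r_if_i]\,F[c_jh_j]\le G[\varphi_{ij}]\,\langle rf\rangle\langle ch\rangle .$$

*Proof.* Since $F_{ij}^3=G_{ij}\,(F_{ij}r_i)\,(F_{ij}c_j)$, the first bound is Hölder's inequality. The second holds because the row and column sums of $F$ are at most one. □

**LEMMA 3.2.** *We have $1/L\le\tau<1$. Consequently*

$$\frac{g^2}{d+g}\le s^2\le g,\qquad \frac d{s^2}\le L^2,\qquad V(y_t)\le L\quad(t\ge0).$$

*Proof.* By (3.1), $F[1]=1-\tau$, which is positive, and

$$F[r_i]=\langle r\rangle-s\langle r^2\rangle\le\langle r\rangle(1-\tau).$$

The same bound holds for $F[c_j]$. Lemma 3.1 with $\varphi=f=h=1$ gives $(1-\tau)^3\le d\langle r\rangle^2(1-\tau)^2$. As $\langle r\rangle^2=\tau/g$, this reads $1-\tau\le d\tau/g$, that is, $\tau\ge1/L$. The bounds involving $s$ follow from $s^2=g\tau$.

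Finally, $\langle1/r\rangle=s+\langle Gc\rangle\le s+d/s$. Hence $V(y_0)=\langle r\rangle\langle1/r\rangle\le(s^2+d)/g\le L$, and Lemma 2.2 applies. □

## 4. The linear rate of convergence.

We can now bound $\sigma_2$ in terms of the data.

**THEOREM 4.1.** *Let $\theta\in(0,1)$ be the solution of*

$$\frac{(1-\theta)^2}{\theta}=\frac{g^2}{\rho\,(d+g)}. \tag{4.1}$$

*Then*

$$\sigma_2\le\theta\le\frac{\rho}{\rho+g}.$$

*In particular, the asymptotic rate of the SK algorithm on $G+\gamma ee^T$ is at most $(1+n\gamma/\|G\|_2)^{-2}$.*

*Proof.* Let $\lambda=\|F\|_2>0$. Since $P-F$ has rank one, $\sigma_2\le\lambda$. Choose nonnegative $f$ and $h$ with $\|f\|=\|h\|=1$ and $F[f_ih_j]=\lambda$. Put $a=\langle rf^2\rangle$ and $b=\langle ch^2\rangle$. Expanding the square and using (3.1) gives

$$2(1-\lambda)=F[(f_i-h_j)^2]+s(a+b),\qquad\text{so}\qquad 1-\lambda\ge s\sqrt{ab}. \tag{4.2}$$

Let $\tilde f=\sqrt r\,f$ and $\tilde h=\sqrt c\,h$, which have norms $\sqrt a$ and $\sqrt b$. For all $i$ and $j$,

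$$(F_{ij}f_ih_j)^2=(G_{ij}\tilde f_i\tilde h_j)(F_{ij}\tilde f_i\tilde h_j).$$

The Cauchy-Schwarz inequality therefore gives

$$\lambda^2\le G[\tilde f_i\tilde h_j]\,F[\tilde f_i\tilde h_j]\le\rho\lambda\,ab .$$

Combining this with (4.2) and Lemma 3.2,

$$\frac{(1-\lambda)^2}{\lambda}\ge\frac{s^2}{\rho}\ge\frac{g^2}{\rho(d+g)}\ge\frac{g^2}{\rho(\rho+g)} .$$

The function $(1-x)^2/x$ decreases on $(0,1]$, and the last quantity is its value at $x=\rho/(\rho+g)$. □

Any graph can be normalised so that $\rho\le1$. This yields a counterpart of the PageRank bound.

**COROLLARY 4.2.** *Let $u$ and $v$ be the vectors of row and column sums of $G$, with any zeros replaced by ones. For $0<\alpha<1$ let*

$$A_\alpha=\alpha\,\mathcal D(u)^{-1/2}G\,\mathcal D(v)^{-1/2}+(1-\alpha)ee^T/n .$$

*The doubly stochastic scaling of $A_\alpha$ has second singular value at most $\alpha$.*

*Proof.* By the Cauchy-Schwarz inequality,

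$$G\big[f_ih_j/\sqrt{u_iv_j}\big]^2\le G[f_i^2/u_i]\,G[h_j^2/v_j]\le\|f\|^2\|h\|^2 .$$

So Theorem 4.1 applies with $\rho\le\alpha$ and $g=1-\alpha$. □

The matrix $A_\alpha$ is a diagonal scaling of $G+\frac{1-\alpha}{\alpha n}\sqrt u\sqrt v^{\,T}$. Thus the links are left alone and only the random jumps are reweighted. The resulting scores will in general differ from those given by uniform damping.

With uniform damping, a single node of large degree makes $\rho$ large. However, $\rho$ can be replaced, up to constants, by the maximum density

$$\kappa=\max_{I,J}\frac{\sum_{i\in I,\,j\in J}G_{ij}}{|I|+|J|},$$

where $I$ and $J$ are index sets, not both empty.

**THEOREM 4.3.** *For every nonzero nonnegative $G$,*

$$1-\sigma_2\ge\min\left\{\frac19,\ \frac{g}{4\sqrt{\kappa(d+g)}}\right\}.$$

*Proof.* Keep the notation from the proof of Theorem 4.1. We may assume that $1-\lambda\le1/9$. Let $\varphi_{ij}=\min(f_i^2,h_j^2)$. Apply the definition of $\kappa$ to the sets $\{f^2>x\}$ and $\{h^2>x\}$ and integrate over $x>0$. This gives $G[\varphi_{ij}]\le2\kappa$. Since $\varphi_{ij}^3\le\varphi_{ij}f_i^2h_j^2$, Lemma 3.1 and (4.2) show that

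$$F[\varphi_{ij}]^3\le2\kappa\,ab\le2\kappa(1-\lambda)^2/s^2 .$$

On the other hand, $\sqrt{f_ih_j}\le\sqrt{\varphi_{ij}}+|f_i-h_j|/2$. By Minkowski's inequality and (4.2),

$$F[\varphi_{ij}]^{1/2}\ge\sqrt\lambda-\sqrt{(1-\lambda)/2}\ge\sqrt{8/9}-\sqrt{1/18}=1/\sqrt2 .$$

Hence $1-\lambda\ge s/(4\sqrt\kappa)$, and Lemma 3.2 completes the proof. □

Suppose, for example, that $G$ is the connectivity matrix of a loopless graph whose underlying undirected edges can be assigned to their endpoints with at most $a$ edges per node. Then $\kappa\le a$ and $d\le2a$. This covers planar graphs, with $a=3$, and any network grown by linking each new node to at most $a$ earlier ones. For fixed $a$ and $g$, the gap on these graphs is bounded away from zero however large the maximum degree.

### 4.1. The early steps.

These bounds are not merely asymptotic. He [14] showed that the potential $\langle y^2\rangle\langle y^{-2}\rangle-1$ contracts globally at a rate determined by $\sigma_2$. We give a half step version of his argument. What the damping adds is a bound on the initial potential that is independent of $n$.

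**THEOREM 4.4.** *Let $q=(1+\sigma_2^2)/2$. For $t\ge0$ and $k\ge1$,*

$$\operatorname{Var}\log y_t\le\frac{\rho}{2g}\,q^t,\qquad \frac{err_k}{n}\le\sqrt{\frac{2\rho}{g}}\;q^{k-1/2}.$$

*Proof.* Let $\Phi(y)=\|y\|\,\|1/y\|$. Fix $t\ge1$, write $y=y_{t-1}$, and put $a=\langle y\rangle^2/\|y\|^2$ and $b=\langle1/y\rangle^2/\|1/y\|^2$. The unit vectors parallel to $y$ and $1/y$ have inner product $1/\Phi(y)$. The largest eigenvalue of their Gram matrix is therefore $1+1/\Phi(y)$, and this bounds $a+b$.

Now $y_t\le Q_t(1/y)$ and $1/y_t=Q_ty$, while $\|Q_tf\|^2\le\sigma_2^2\|f\|^2+(1-\sigma_2^2)\langle f\rangle^2$ for every $f$. The arithmetic-geometric mean inequality gives

$$\Phi(y_t)\le\Phi(y)\Big(\sigma_2^2+(1-\sigma_2^2)\frac{a+b}2\Big)\le1+q\,(\Phi(y)-1).$$

Next, $\|r\|^2\le\langle r\rangle/s=1/g$, and likewise $\|c\|^2\le1/g$. So $\Phi(y_0)=\|r\|\,\|Ac\|\le(\rho+g)/g$, and $\Phi(y_t)-1\le q^t\rho/g$.

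If $y$ is rescaled so that $\|y\|=\|1/y\|$, then $\Phi(y)=\langle\cosh(2\log y)\rangle\ge1+2\operatorname{Var}\log y$. This gives the first bound. The second follows from Lemma 2.2, since $\log V\le\Phi-1$. □

The first bound also controls individual scores, because no component of $\log y_t$ differs from the mean by more than $(n\operatorname{Var}\log y_t)^{1/2}$. For $A_\alpha$, all scores are thus correct to relative error $\epsilon$, up to a common factor, after

$$O\Big(\frac1{1-\alpha}\log\frac{n}{(1-\alpha)\epsilon}\Big)$$

steps, whatever the graph.

## 5. A rate that depends only on the mean degree.

We return to uniform damping and assume nothing about $\rho$ or $\kappa$. There may then be no useful spectral gap. In its place we prove an inequality that bounds the distance from the true scaling by a fractional power of the relative entropy.

Let $\psi(z)=\exp(z)-1-z$. We need the elementary bounds

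$$\psi(z)\ge\tfrac14\min(1,z^2)\exp(\max(z,0)),\qquad \tfrac12z^2\le\psi(|z|)\le\min(1,z^2)\exp|z|, \tag{5.1}$$

together with $\psi(\beta z)\le\beta^2\psi(|z|)$ for $0\le\beta\le1$.

**LEMMA 5.1.** *Suppose that $u,v\in\mathbb R^n$ satisfy $\langle r\exp u\rangle=\langle c\exp v\rangle$ and $\langle\exp|v|\rangle\le8L^2$. Let $\Delta=P[\psi(u_i+v_j)]$. Then*

$$\frac{\langle v^2\rangle}{72}\le\langle\psi(|v|/6)\rangle\le21\,(L\Delta)^{2/3}.$$

*Proof.* The first inequality follows from (5.1). Let $\mu=\langle r\exp u\rangle$. The rank one term in (3.1) contributes $g(\mu^2-\langle r\rangle^2)-s\langle ru\rangle-s\langle cv\rangle$ to $\Delta$. Since $s=g\langle r\rangle$, we can rearrange to get

$$\Delta=F[\psi(u_i+v_j)]+s\langle r\psi(u)\rangle+s\langle c\psi(v)\rangle+g(\mu-\langle r\rangle)^2 . \tag{5.2}$$

All four terms are nonnegative. Lemmas 3.1 and 3.2 therefore give

$$F\big[(\psi(u_i)\psi(v_j))^{1/3}\big]\le\big(d\Delta^2/s^2\big)^{1/3}\le(L\Delta)^{2/3}. \tag{5.3}$$

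We claim that for all real $x$ and $z$,

$$\psi(|z|/6)\le7\Big((\psi(x)\psi(z))^{1/3}+\exp(|z|/3)\,\psi(x+z)^{2/3}\Big). \tag{5.4}$$

Put $\omega=\min(1,z^2)$. By (5.1), the left side is at most $\omega^{2/3}\exp(|z|/6)$. If $|x+z|\ge|z|/2$, then $\psi(x+z)\ge\omega/16$, and the second term suffices because $16^{2/3}<7$. Otherwise $x$ and $z$ have opposite signs and $|x|\ge|z|/2$. Then $\psi(x)\psi(z)\ge\omega^2\exp(|z|/2)/64$, and the first term suffices.

By (3.1),

$$\langle\psi(|v|/6)\rangle=F[\psi(|v_j|/6)]+s\langle c\,\psi(|v|/6)\rangle .$$

Apply (5.4) with $(x,z)=(u_i,v_j)$ in the first sum and with $(x,z)=(0,v_j)$ in the second. Apart from the factor 7, the first terms of (5.4) contribute the left side of (5.3). By Hölder's inequality, (3.1) and (5.2), the second terms contribute at most

$$\langle\exp|v|\rangle^{1/3}\big(F[\psi(u_i+v_j)]+s\langle c\psi(v)\rangle\big)^{2/3}\le2(L\Delta)^{2/3}.\qquad\square$$

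For bounded vectors this gives a weak Poincaré inequality, of the kind used by Liggett [18] to obtain algebraic rates for Markov processes.

**COROLLARY 5.2.** *If the entries of $f$ and $h$ lie in $[-1,1]$, then*

$$\max(\operatorname{Var}f,\operatorname{Var}h)^{3/2}\le CL\,P[(f_i-h_j)^2].$$

*Proof.* Take $u=a-f$ and $v=h-a$, with the scalar $a$ chosen so that $\langle r\exp u\rangle=\langle c\exp v\rangle$. Then $|a|\le1$, so $\exp|v|\le\exp2<8$. Since $\psi(z)\le2z^2$ for $|z|\le2$, Lemma 5.1 bounds $\operatorname{Var}h$. Replacing $G$ by $G^T$ bounds $\operatorname{Var}f$. □

The iterates are not bounded independently of $n$, but they do satisfy the hypothesis of Lemma 5.1.

**LEMMA 5.3.** *Let $t\ge2$ be even. Put $u=\log y_t+a$ and $v=\log y_{t-1}-a$, with the scalar $a$ chosen so that $\langle r\exp u\rangle=\langle c\exp v\rangle$. Then $\langle\exp|v|\rangle\le2L^2$ and $P[\psi(u_i+v_j)]=\Delta_t$. For odd $t\ge1$ the same holds with $P^T$ in place of $P$ and with $r$ and $c$ exchanged.*

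*Proof.* By symmetry it is enough to treat even $t$. From $\exp(-u)=P\exp v$ we get $\langle\exp(-u)\rangle=\langle\exp v\rangle$ and $\langle\exp u\rangle\le\langle\exp(-v)\rangle$. Since $r,c\le1/s$, the Cauchy-Schwarz inequality gives

$$\begin{aligned}
\langle r\rangle^2&\le\langle r\exp u\rangle\langle r\exp(-u)\rangle=\langle c\exp v\rangle\langle r\exp(-u)\rangle\le s^{-2}\langle\exp v\rangle^2,\\
\langle c\rangle^2&\le\langle c\exp v\rangle\langle c\exp(-v)\rangle=\langle r\exp u\rangle\langle c\exp(-v)\rangle\le s^{-2}\langle\exp(-v)\rangle^2 .
\end{aligned}$$

So $\langle\exp v\rangle$ and $\langle\exp(-v)\rangle$ are both at least $\tau\ge1/L$. Their product is $V(y_{t-1})\le L$, so each is at most $L^2$.

Finally, $(R_t)_{ij}=P_{ij}\exp(u_i+v_j)$ and $R_t[1]=1$. Hence $P[\psi(u_i+v_j)]=-\langle u\rangle-\langle v\rangle=\Delta_t$. □

We now combine Lemma 5.1 with convexity and the decrease of $\Delta_t$ in one step. This scheme is familiar from [6, 7, 9]. It is the exponent $2/3$ that determines the rate.

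**THEOREM 5.4.** *For every nonzero nonnegative $G$, every $\gamma>0$ and all $t,k\ge1$,*

$$\Delta_t\le\frac{CL^2}{t^3},\qquad \operatorname{Var}\log\frac{r^{(k)}}{r}+\operatorname{Var}\log\frac{c^{(k)}}{c}\le\frac{CL^2}{k^2}.$$

*Proof.* Take $u$ and $v$ from Lemma 5.3 and put $M=21(L\Delta_t)^{2/3}$. The quantity $R_t[u_i+v_j]=\langle u\rangle+\langle w_tv\rangle$ is a relative entropy, so it is nonnegative. Therefore

$$\Delta_t\le\langle(w_t-1)v\rangle .$$

For $w>0$ and real $z$, Young's inequality states that $z(w-1)\le\psi(z)+w\log w-w+1$. Take $z=\beta v/6$ with $0\le\beta\le1$, average, and apply Lemma 5.1. This gives

$$\beta\Delta_t/6\le\beta^2M+\langle w_t\log w_t\rangle .$$

Let $\delta_t=\Delta_t/L^2$. By Lemmas 2.2 and 3.2, $\Delta_t\le\log L$, so $\delta_t\le1$. Suppose that $t\ge2$ and $\delta_t>0$. We may choose $\beta=\Delta_t/(12M)=\delta_t^{1/3}/252$, and then $\langle w_t\log w_t\rangle\ge\Delta_t^2/(144M)$. By Lemma 2.2,

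$$\delta_{t-1}\ge\delta_t\big(1+\delta_t^{1/3}/3024\big).$$

Since $1-(1+x)^{-1/3}\ge x/5$ on $[0,1]$, it follows that $\delta_t^{-1/3}-\delta_{t-1}^{-1/3}\ge1/15120$. Summing, and using $\delta_1\le1$, we obtain $\delta_t\le(15120/t)^3$.

Lemma 5.1 now gives $\operatorname{Var}\log y_{t-1}\le\langle v^2\rangle\le C(L\Delta_t)^{2/3}\le CL^2/t^2$. □

Together with Lemma 2.2 this already gives $E_t=O(L/t^2)$. To gain a further factor $L/t$ we run the iteration backwards on a test vector.

**THEOREM 5.5.** *For every nonzero nonnegative $G$, every $\gamma>0$ and all $k\ge1$,*

$$\frac{err_k}{n}\le\frac{CL^2}{k^3}.$$

*In particular, for $0<\epsilon\le1$ the SK algorithm reaches $err_k\le\epsilon n$ within $CL^{2/3}\epsilon^{-1/3}$ steps.*

*Proof.* Since $E_2\le2$, it is enough to bound $E_{2t}$ for $t\ge2$. By Lemma 2.2,

$$\frac t2\,\eta_t^2\le\sum_{\ell=\lfloor t/2\rfloor+1}^{t}\eta_\ell^2\le\Delta_{\lfloor t/2\rfloor},$$

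so Theorem 5.4 gives $\eta_t\le CL/t^2$.

Let $\phi_{2t}=\operatorname{sign}(w_{2t}-1)$ and define $\phi_{\ell-1}=R_\ell\phi_\ell$ for $t<\ell\le2t$. All these vectors have entries in $[-1,1]$. Put $\phi_\ell^\circ=\phi_\ell-\langle\phi_\ell\rangle$ and $z_\ell=\|\phi_\ell^\circ\|\le1$. Because $|\phi_\ell^\circ|\le2$ and $\eta_\ell\le\eta_t$,

$$\|\phi_\ell^\circ\sqrt{w_\ell}\|\le z_\ell+2\eta_t\qquad(t\le\ell\le2t). \tag{5.5}$$

We have $w_\ell-e=-R_\ell^T(w_{\ell-1}-e)$, so $|\langle\phi_\ell(w_\ell-1)\rangle|$ does not depend on $\ell$. Since $\langle w_t\rangle=1$, it follows that

$$E_{2t}=\big|\langle\phi_t^\circ(\sqrt{w_t}+1)(\sqrt{w_t}-1)\rangle\big|\le2\eta_t(z_t+\eta_t). \tag{5.6}$$

It remains to show that $z_t\le CL/t$.

Let $N_\ell=R_\ell[(\phi_{\ell-1}(i)-\phi_\ell(j))^2]$. As $R_\ell$ is row stochastic, (5.5) gives

$$N_\ell=\|\phi_\ell^\circ\sqrt{w_\ell}\|^2-\|R_\ell\phi_\ell^\circ\|^2\le(z_\ell+2\eta_t)^2-z_{\ell-1}^2 .$$

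Entry by entry, $Q_\ell\le2R_\ell+2(\sqrt{Q_\ell}-\sqrt{R_\ell})^2$. The squared Hellinger distance between $Q_\ell/n$ and $R_\ell/n$ is at most $\Delta_\ell\le\Delta_t$. Hence

$$Q_\ell[(\phi_{\ell-1}(i)-\phi_\ell(j))^2]\le2N_\ell+8\Delta_t .$$

By Corollary 5.2, $z_{\ell-1}^3\le BL(N_\ell+\Delta_t)$ for an absolute constant $B\ge1$. Enlarge $B$ so that also $\Delta_t\le BL^2/t^3$ and $\eta_t\le BL/t^2$. We have shown that

$$z_{\ell-1}^2+\frac{z_{\ell-1}^3}{BL}\le(z_\ell+2\eta_t)^2+\Delta_t . \tag{5.7}$$

Suppose that $z=z_{\ell-1}\ge25BL/t$. Then $\Delta_t\le z^3/(2BL)$ and $2\eta_t\le z^2/(12BL)$. Using $\sqrt{1+x}\ge1+x/3$ on $[0,1]$, we deduce from (5.7) that

$$z_\ell\ge z+\frac{z^2}{12BL},\qquad\text{and hence}\qquad\frac1{z_{\ell-1}}-\frac1{z_\ell}\ge\frac1{24BL}.$$

If $z_t\ge25BL/t$, this applies in turn to $\ell=t+1,\dots,2t$. Summing gives $1/z_t\ge t/(24BL)$, a contradiction. So $z_t<25BL/t$, and (5.6) gives $E_{2t}\le CL^2/t^3$. □

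Lemma 5.1 also shows that the scores are stable when a small proportion of the links is changed. For the corresponding property of PageRank, see [19].

**COROLLARY 5.6.** *Let $G'$ be a nonzero nonnegative $n\times n$ matrix with mean row sum at most $d$, and suppose that $\sum_{i,j}|G_{ij}-G'_{ij}|\le\epsilon n$. Let $r'$ and $c'$ balance $G'+\gamma ee^T$, with $\langle r'\rangle=\langle c'\rangle$. Then*

$$\|\log(r'/r)\|^2+\|\log(c'/c)\|^2\le C(\epsilon L^2/g)^{2/3}.$$

*Proof.* Let $u=\log(r'/r)$ and $v=\log(c'/c)$, and use primes for quantities belonging to $G'$. By Lemma 3.2, $\langle c'/c\rangle\le(s+d/s)/s'\le L^2$. The same bound holds for the means of $c/c'$, $r'/r$ and $r/r'$. Moreover,

$$P[\psi(u_i+v_j)]+P'[\psi(-u_i-v_j)]=(G-G')[r_i'c_j'-r_ic_j]\le\epsilon L/g,$$

since both products lie in $[0,L/g]$. Now apply Lemma 5.1 to $G$ and to $G^T$. □

## 6. Examples.

One family of matrices gives all our lower bounds. Let $G=G_1\oplus G_2$, where every row and column sum of $G_1$ is $a$, every row and column sum of $G_2$ is $b$, and $0<a<b$. Suppose that $G_2$ has order $pn$, with $0<p\le1/2$.

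Both $A$ and $A^T$ preserve the vectors that are constant on each block, and they agree on such vectors. So the iterates and their limits are constant on each block, and $r=c$ by uniqueness. The two values $\xi_1$ and $\xi_2$ of $r$ satisfy

$$\xi_1(a\xi_1+s)=1=\xi_2(b\xi_2+s),\qquad s=g\big((1-p)\xi_1+p\xi_2\big). \tag{6.1}$$

Hence $\xi_1>\xi_2$ and $g\xi_1/2\le s\le g\xi_1$. Let $\beta=g\xi_1\xi_2$. Then $\beta\le s\xi_1<1$ and

$$\frac1{a+g}\le\xi_1^2\le\frac2{a+g},\qquad\frac{1-\beta}b\le\xi_2^2\le\frac1b. \tag{6.2}$$

On block-constant vectors, $P$ and $P^T$ act as $f\mapsto(1-\beta)f+\beta\langle f\rangle e$. In particular, $\sigma_2\ge1-\beta$.

The iteration can be solved exactly. Let $z_t$ now denote the value of $y_t$ on the second block divided by its value on the first. Then $z_0=\xi_1/\xi_2$ and

$$z_{t+1}=\frac{1-\beta p+\beta pz_t}{\beta(1-p)+(1-\beta(1-p))z_t}.$$

This Möbius map has fixed points $1$ and $-\zeta$, where $\zeta=(1-\beta p)/(1-\beta(1-p))$, and its derivative at $1$ is $\beta-1$. Therefore

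$$\omega_t:=\frac{z_t-1}{z_t+\zeta}=(\beta-1)^t\omega_0,\qquad 0<\omega_0<1. \tag{6.3}$$

So the rate $(1-\beta)^2$ is actually observed from the starting vector $e$.

**PROPOSITION 6.1.** *If $G=\rho I$ then $\sigma_2=\rho/(\rho+g)$. Given $0<a<b$ and $g>0$, there is a sequence of matrices with $\rho=b$, $d\to a$ and $\theta-\sigma_2\to0$, where $\gamma=g/n$.*

*Proof.* The first statement follows from $P=A/(\rho+g)$. For the second, take $G_1=aI$ and $G_2=bI$, and let $p\to0$. By (6.1), $s-g\xi_1\to0$, so $\xi_1^2\to1/(a+g)$ and $b\xi_2^2-(1-\beta)\to0$. Hence $\beta^2/(1-\beta)\to g^2/(b(a+g))$. Comparing with (4.1), we see that $1-\beta$ and $\theta$ have the same limit, and $\sigma_2$ lies between them. □

**THEOREM 6.2.** *Let $2n\le m\le n^2/2$ and $\gamma>0$. The maximum of $1/(1-\sigma_2)$ over all nonzero $n\times n$ zero-one matrices $G$ with at most $m$ ones is within absolute constant factors of*

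$$1+\frac{m^{1/4}\sqrt{m/n+n\gamma}}{n\gamma}.$$

*Proof.* The number of ones in $I\times J$ is at most $\min(m,|I||J|)\le\sqrt m\,(|I|+|J|)/2$. So $\kappa\le\sqrt m/2$, and Theorem 4.3 gives the upper bound.

For the lower bound take $a=\lfloor m/(2n)\rfloor$ and $b=\lfloor\sqrt{m/2}\rfloor$, so that $2\le2a\le b\le n/2$. Let $G_2$ be the $b\times b$ matrix of ones. Let $G_1$ be a zero-one circulant of order $n-b$ with $a$ ones in each row. Then $G$ has at most $m$ ones, and (6.2) gives

$$\frac1{1-\sigma_2}\ge\frac1\beta\ge\max\Big\{1,\ \frac{\sqrt{b(a+g)/2}}{g}\Big\}.$$

Finally, $a\ge m/(4n)$ and $b\ge\sqrt{m/8}$. □

When $n\gamma\le m/n$ the answer has order $1+(m/n^2)^{3/4}/\gamma$. Thus sparsity improves the Franklin-Lorenz value $1/\gamma$ by the $3/4$ power of the density and, in the worst case, by no more.

**THEOREM 6.3.** *Let $a$ and $k$ be positive integers, and suppose that $0<g\le a$ and $k\ge1+a/g$. There are zero-one matrices $G$ of arbitrarily large order $n$, with $a\le d\le2a$, such that for $\gamma=g/n$,*

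$$\operatorname{Var}\log\frac{r^{(k)}}r\ge\frac{L^2}{Ck^2},\qquad\frac{err_k}n\ge\frac{L^2}{Ck^3}.$$

*Proof.* Let $b=\lceil8k^2g^2/(a+g)\rceil$ and $p=a/b$. Then $8(a+g)\le b\le9k^2g^2/(a+g)$. Let $n$ be any multiple of $b^2$, and take zero-one circulants for $G_1$ and $G_2$. We have $d=(2-p)a$, so $L\le2(a+g)/g$ and

$$p\ge\frac{a(a+g)}{9k^2g^2}\ge\frac{L^2}{72k^2}.$$

From (6.2) we get $\beta\le1/(2k)$, and then $\beta\ge1/(5k)$. Also $z_0^2\ge b/(a+g)\ge8$ and $\zeta\le2$, so $\omega_0\ge1/4$. By (6.3), $\omega_{2k}\ge1/16$.

Since $z_t=(1+\zeta\omega_t)/(1-\omega_t)$, we have $\log z_{2k}\ge\omega_{2k}$. Therefore

$$\operatorname{Var}\log y_{2k}=p(1-p)\log^2z_{2k}\ge p/512 .$$

The vector $w_{2k+1}=y_{2k}/y_{2k+2}$ has mean one, and its two values $w'<1<w''$ satisfy

$$\frac{w'}{w''}=\frac{z_{2k+2}}{z_{2k}}\le\frac{1-\omega_{2k}}{1-\omega_{2k+2}}.$$

Hence

$$E_{2k}\ge E_{2k+1}=2p(1-p)(w''-w')\ge p\Big(1-\frac{w'}{w''}\Big)\ge p(\omega_{2k}-\omega_{2k+2})\ge\frac{p\beta}{16}.\qquad\square$$

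## 7. Extensions.

### 7.1. Prescribed marginals.

Our bounds do not involve $n$, so they carry over to rectangular problems such as entropic optimal transport. We use the device of repeating rows and columns, as in [13].

**COROLLARY 7.1.** *Let $\mu$ and $\nu$ be positive probability vectors, and let $K$ be a matrix of matching size with smallest entry $g>0$. Put*

$$L=\frac{\mu^TK\nu}{g},\qquad\rho=\big\|\mathcal D(\mu)^{1/2}(K-g\,ee^T)\mathcal D(\nu)^{1/2}\big\|_2,\qquad\alpha=\frac{\rho}{\rho+g}.$$

*Starting from $\mathcal D(\mu)K\mathcal D(\nu)$, alternately scale the column sums to $\nu$ and the row sums to $\mu$. After $k\ge1$ full steps, the 1-norm of the error in the column sums is at most*

$$\min\Big\{\frac{CL^2}{k^3},\ \sqrt{\frac{2\rho}g}\Big(\frac{1+\alpha^2}2\Big)^{k-1/2}\Big\}.$$

*Proof.* If $K$ is constant the error is zero. Otherwise, suppose first that $\mu$ and $\nu$ are rational with common denominator $N$. Repeat row $i$ of $K/N$ exactly $N\mu_i$ times and column $j$ exactly $N\nu_j$ times. The result has the form $G+(g/N)ee^T$ with the stated values of $L$ and $\rho$. Its SK iterates are constant on the repeated indices, and $err_k/N$ is the error in question. Theorems 4.1, 4.4 and 5.5 give the bound. For fixed $k$, both the error and the bound are continuous in $(\mu,\nu)$. □

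The Franklin-Lorenz bound is governed by the most extreme entries of $K$. The first bound here needs only the ratio of the mean entry to the smallest one.

### 7.2. Completely positive maps.

In operator scaling [10], damping corresponds to depolarising noise. Let $T$ be a nonzero completely positive map on the complex $n\times n$ matrices, and let $\mathcal A(Z)=T(Z)+\gamma\operatorname{tr}(Z)I$. Since $\mathcal A$ maps nonzero positive semidefinite matrices to positive definite ones, there are positive definite $X$ and $Y$ with $\mathcal A(Y)=X^{-1}$ and $\mathcal A^*(X)=Y^{-1}$ [10]. The map

$$\mathcal P(Z)=X^{1/2}\mathcal A(Y^{1/2}ZY^{1/2})X^{1/2}$$

is then unital and trace preserving. Adjoints, norms and singular values refer to the Frobenius inner product $(\cdot,\cdot)$.

**THEOREM 7.2.** *Let $\rho$ be the norm of $T$, $d=\operatorname{tr}T(I)/n$ and $g=n\gamma$. The second singular value of $\mathcal P$ is at most the number $\theta$ defined by (4.1), and hence at most $\rho/(\rho+g)$.*

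*Proof.* Normalise so that $\operatorname{tr}X=\operatorname{tr}Y=s/\gamma$. Write $X=\sum r_i\Pi_i$ and $Y=\sum c_j\Pi_j'$ in terms of rank one spectral projections. Then $r$ and $c$ balance $G+\gamma ee^T$, where $G_{ij}=(\Pi_i,T\Pi_j')$. This matrix is nonnegative with mean row sum $d$, so Lemma 3.2 gives $s^2\ge g^2/(d+g)$.

Define $\mathcal F$ like $\mathcal P$, with $T$ in place of $\mathcal A$, and let $\lambda$ be its norm. The map $\mathcal P-\mathcal F$ has rank one, so it suffices to bound $\lambda$. For Hermitian $U$ and $V$, positivity gives $(U,\mathcal FV)\le(|U|,\mathcal F|V|)$. Hence $\lambda$ is the supremum of $\mu=(U,\mathcal FV)$ over positive definite $U$ and $V$ of norm one.

For such a pair, put $a=\operatorname{tr}XU^2$ and $b=\operatorname{tr}YV^2$. We have $\mathcal F(I)=I-sX$ and $\mathcal F^*(I)=I-sY$. Expanding $U$ and $V$ in their spectral projections gives, as in (4.2),

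$$2\mu\le(U^2,\mathcal FI)+(\mathcal F^*I,V^2)\le2-2s\sqrt{ab}.$$

For the Cauchy-Schwarz step we use the block matrix description of the geometric mean [3]. Let $U_1$ be the positive definite solution of $U_1XU_1=U^2$, and let $U_2=UU_1^{-1}U$. Both $X^{1/2}U_1X^{1/2}$ and $U_2$ have squared norm $a$. Define $V_1$ and $V_2$ from $V$ and $Y$ in the same way. For $x>0$, the matrices

$$\begin{bmatrix}U_1&U\\U&U_2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}x\,\mathcal FV_1&-\mathcal FV\\-\mathcal FV&x^{-1}\mathcal FV_2\end{bmatrix}$$

are positive semidefinite, the second by complete positivity. Their inner product is therefore nonnegative. Minimising over $x$ gives

$$\mu^2\le(U_1,\mathcal FV_1)(U_2,\mathcal FV_2)\le\rho\lambda\,ab\le\rho\lambda(1-\mu)^2/s^2 .$$

Letting $\mu\to\lambda$ yields $\lambda\le1$ and $(1-\lambda)^2/\lambda\ge s^2/\rho$. We conclude as in Theorem 4.1. □

## 8. Concluding Remarks.

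Whether balancing is as cheap as PageRank depends on what is asked of it. With uniform damping, fixed $n\gamma$ and bounded mean degree, a given mean accuracy is reached in a number of steps independent of the size of the graph. High accuracy can take much longer, since one isolated clique of about $\sqrt n$ nodes reduces the spectral gap to order $n^{-1/4}$. Weighting the damping by the square roots of the degrees removes this obstruction and gives an asymptotic rate of at most $\alpha^2$ on every graph.

We have not tried to optimise the constants in §5, and those given by our proofs are too large for practical use. Also, the examples in Theorem 6.3 need $k$ to be at least of order $L$. We have not determined the worst error when $k$ is much smaller than this.

## REFERENCES

[1] O. AJANKI, L. ERDŐS AND T. KRÜGER, *Quadratic vector equations on complex upper half-plane*, Mem. Amer. Math. Soc., 261 (2019).

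[2] J. ALTSCHULER, J. WEED AND P. RIGOLLET, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, arXiv:1705.09634, 2017.

[3] T. ANDO, *Concavity of certain maps on positive definite matrices and applications to Hadamard products*, Linear Algebra Appl., 26 (1979), pp. 203–241.

[4] A. ARISTODEMO AND L. GEMIGNANI, *Accelerating the Sinkhorn-Knopp iteration by Arnoldi-type methods*, arXiv:1810.09700, 2018.

[5] E. BOZZO AND M. FRANCESCHET, *A theory on power in networks*, Comm. ACM, 59 (2016), no. 11, pp. 75–83.

[6] L. CHIZAT, A. DELALANDE AND T. VAŠKEVIČIUS, *Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings*, arXiv:2407.01202, 2024.

[7] P. DVURECHENSKY, A. GASNIKOV AND A. KROSHNIN, *Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm*, Proceedings of the 35th International Conference on Machine Learning, 2018.

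[8] J. FRANKLIN AND J. LORENZ, *On the scaling of multidimensional matrices*, Linear Algebra Appl., 114/115 (1989), pp. 717–735.

[9] P. GHOSAL AND M. NUTZ, *On the convergence rate of Sinkhorn's algorithm*, arXiv:2212.06000, 2022.

[10] L. GURVITS, *Classical complexity and quantum entanglement*, J. Comput. System Sci., 69 (2004), pp. 448–484.

[11] T. H. HAVELIWALA AND S. D. KAMVAR, *The second eigenvalue of the Google matrix*, Technical Report, Stanford University, 2003.

[12] K. HE, *Phase transition of the Sinkhorn-Knopp algorithm*, arXiv:2507.09711, 2025.

[13] K. HE, *Dimension-free Sinkhorn for optimal transport: bypassing extremal costs*, arXiv:2604.03787, 2026.

[14] K. HE, *Global Sinkhorn convergence and spectral stability of matrix scaling*, arXiv:2611.08963, 2026.

[15] P. A. KNIGHT, *The Sinkhorn-Knopp algorithm: convergence and applications*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 261–275.

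[16] T. C. KWOK, L. C. LAU AND A. RAMACHANDRAN, *Spectral analysis of matrix scaling and operator scaling*, arXiv:1904.03213, 2019.

[17] F. LÉGER, *A gradient descent perspective on Sinkhorn*, Appl. Math. Optim., 84 (2021), pp. 1843–1855.

[18] T. M. LIGGETT, *$L_2$ rates of convergence for attractive reversible nearest particle systems: the critical case*, Ann. Probab., 19 (1991), pp. 935–959.

[19] A. Y. NG, A. X. ZHENG AND M. I. JORDAN, *Link analysis, eigenvectors and stability*, Proceedings of the 17th International Joint Conference on Artificial Intelligence, 2001.

[20] Z. QU, A. GALICHON, W. GAO AND J. UGANDER, *On Sinkhorn's algorithm and choice modeling*, arXiv:2310.00260, 2023.

[21] R. SINKHORN AND P. KNOPP, *Concerning nonnegative matrices and doubly stochastic matrices*, Pacific J. Math., 21 (1967), pp. 343–348.

[22] G. WANG, *Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis*, arXiv:2606.28973, 2026.
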